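# How Much of the Strong LP Bound Do Benders' Cuts from Integer Points Recover in Facility Location?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Classical Benders' decomposition for the capacitated facility location problem generates cuts only at integer location vectors. We ask how much of the strong LP bound these cuts transfer to the LP-relaxation of the master problem. We assume that demand may also be met by an outside supplier, and we measure savings against that supplier. Whichever optimal dual solutions are used, the cuts together overestimate the savings of the strong relaxation by a factor of at most 2. No choice guarantees a factor below 1.52. Every Benders' cut is matched within the factor $1+\sqrt2$ by a single cut from an integer point, and this constant is best possible. For uncapacitated problems we determine the worst-case factors exactly. They are approximately 1.478 for the cuts of Van Roy, 1.219 for the cuts of Wentges, and 1.110 for all optimal dual solutions together. When costs are compared instead of savings, the first two change places.

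**Key Words:** Facility location, Benders' decomposition, Linear programming relaxation, Worst-case analysis.

## 1 Introduction

We consider the strong formulation of the capacitated facility location problem with an outside supplier:

$$
(CFLP)\quad
\begin{cases}
\min \sum_j f_jy_j+\sum_i\big(c_{i0}x_{i0}+\sum_j c_{ij}x_{ij}\big), &\\
x_{i0}+\sum_j x_{ij}=d_i\quad\forall i, & (D)\\
x_{ij}\le d_iy_j\quad\forall i,j, & (B)\\
\sum_i x_{ij}\le s_jy_j\quad\forall j, & (C)\\
x\ge0,\quad y\in\{0,1\}^n. &
\end{cases}
$$

Customer $i\in\{1,\dots,m\}$ has demand $d_i>0$. Facility $j\in J=\{1,\dots,n\}$ has capacity $s_j>0$ and fixed cost $f_j\ge0$, and serves $i$ at unit cost $c_{ij}\ge0$. The amount $x_{i0}$ is bought outside, or lost, at unit cost $c_{i0}\ge0$. Without loss of generality $c_{ij}\le c_{i0}$. No triangle inequality is assumed. Let $z_0=\sum_id_ic_{i0}$ be the cost of opening nothing, and let $z_{LP}$ be the value of the LP-relaxation.

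The procedure of [Benders 1962] fixes an integer vector $y$, solves a transportation problem, and turns an optimal dual solution into a cut. The choice of the dual solution matters [Magnanti and Wong 1981]. [Van Roy 1986] strengthened the coefficients of the closed facilities. [Wentges 1996] also raised each customer's multiplier to the price of its second-best open facility, and studied the Pareto-optimality of the resulting cuts. Strengthening of this kind remains in use, see [Fang et al. 2026].

The tables of [Wentges 1996] report the LP-value of the last master problem. It lies up to 4.7% below the optimum with Van Roy's cuts, but at most 1.7% below with the second-price cuts. Pareto-optimality does not explain this, since in general neither cut dominates the other. It is not even clear how large the LP-value could become. Cuts from fractional points, as in [McDaniel and Devine 1977] and [Fischetti et al. 2016], eventually give $z_{LP}$. What do the cuts from *all integer points* give?

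Following [Cornuejols et al. 1977], we measure savings against a reference cost, and we compare families of cuts by worst-case ratios as in [Goemans 1995]. The closest earlier results concern uncapacitated problems. There, Van Roy's cuts are submodular inequalities of [Nemhauser and Wolsey 1981]. Greedy chains of such inequalities were analysed by [Wolsey 1982]. A lemma of [Calinescu et al. 2007] implies that the whole family overestimates the savings of the strong relaxation by at most $e/(e-1)\approx1.582$. Dual choices for covering problems, and their relation to submodular inequalities, are studied in [Cordeau et al. 2019] and [Coniglio et al. 2022]. We know of no earlier bound of this kind for the second-price cuts or for Benders' cuts with binding capacities. In both cases a cut coefficient can exceed the true gain from opening a facility by an arbitrary factor, so the submodular arguments do not apply.

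Section 2 introduces the cuts and two measures of their strength. In section 3 we prove the factors $2$ and $1+\sqrt2$ for every choice of optimal dual solutions. Section 4 shows that $1+\sqrt2$ is best possible and that $2$ cannot be lowered below $1.52$. The exact constant between $1.52$ and $2$ is not determined here. Section 5 settles the uncapacitated case.

We write $1_O$ for the incidence vector of $O\subseteq J$, $y(B)=\sum_{j\in B}y_j$, and $t^+=\max\{t,0\}$. The symbols $\wedge$ and $\vee$ denote the componentwise minimum and maximum. Throughout, $y\in[0,1]^n$.

## 2 Benders' Cuts from Integer Points

Let $w_{ij}=c_{i0}-c_{ij}$. For fixed $y$ the least transportation cost is $z_0-V(y)$, where the *savings* are

$$
V(y)=\max\Big\{\sum_{i,j}w_{ij}x_{ij}:\ \sum_jx_{ij}\le d_i\ \forall i,\ (B),\ (C),\ x\ge0\Big\}.
$$

The dual has variables $u_i,v_{ij},\mu_j\ge0$ and constraints $u_i+v_{ij}+\mu_j\ge w_{ij}$. The usual multiplier of $(D)$ is $\lambda_i=c_{i0}-u_i$. For given $u$, the best coefficient of facility $j$ is

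$$
\pi_j(u)=\min_{\mu\ge0}\Big\{s_j\mu+\sum_id_i(w_{ij}-u_i-\mu)^+\Big\}
=\max\Big\{\sum_i(w_{ij}-u_i)x_i:\ 0\le x_i\le d_i,\ \sum_ix_i\le s_j\Big\}. \tag{1}
$$

This is the coefficient computed by Van Roy's algorithm. By LP duality,

$$
V(y)=\min_{u\ge0}D(u,y),\qquad D(u,y):=d\cdot u+\sum_j\pi_j(u)\,y_j .
$$

The Benders' cut belonging to $u$ is $\rho\ge z_0+f\cdot y-D(u,y)$, where $\rho$ is the objective of the master problem. Let $U(O)$ be the set of minimizers of $D(\cdot,1_O)$. These are the optimal dual solutions for the set $O$ of open facilities. They satisfy $0\le u_i\le\max_jw_{ij}$.

**Definition 2.1:**

a) A *rule* $R$ selects a nonempty set $R(O)\subseteq U(O)$ for every instance and every $O\subseteq J$. Put

$$
V_R(y)=\inf\{D(u,y):O\subseteq J,\ u\in R(O)\},\qquad z_R=\min_y\{z_0+f\cdot y-V_R(y)\}.
$$

b) For a class of instances, the *savings ratio* $\gamma_R$ is the supremum of $V_R(y)/V(y)$ over all instances and all $y$ with $V(y)>0$.

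c) The *cost ratio* $\kappa_R(K)$ is the supremum of $z_{LP}/z_R$ over the instances with $0<z_0\le Kz_{LP}$.

Thus $z_R$ is the LP-value of the master problem once every cut of the rule has been added. Always $V_R\ge V$ and $z_R\le z_{LP}$.

Algorithms 3.1–3.3 of [Wentges 1996] define rules, with $\lambda_i$ never raised above $c_{i0}$. So does the method of Magnanti and Wong for any core points. The strongest rule is $ALL$, given by $ALL(O)=U(O)$. Cuts that are tight at no integer point are outside this definition.

## 3 Recovering the Strong Bound

One would like to bound $\pi_k(u)$, for $u\in U(O)$ and $k\notin O$, by the gain $V(1_{O\cup\{k\}})-V(1_O)$. This is impossible. Take one customer with demand and unit savings 1, one open facility of capacity $1-\eta$, and a closed facility $k$ of capacity 1. Then $u=0$ and $\pi_k(u)=1$, while the gain is $\eta$.

The remedy is to measure the gain at *half-integral* points. Define

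$$
\Phi(O):=2V(\tfrac12 1_O)=\min_{u\ge0}\{d\cdot u+D(u,1_O)\}.
$$

**Lemma 3.1:** *For all $O\subseteq J$, $u\in U(O)$ and $k\notin O$,*

$$
\pi_k(u)\le\Phi(O\cup\{k\})-\Phi(O).
$$

*Proof:* (i) Each $\pi_j$ is submodular in $u$. This property is familiar from the theory of market prices (compare [Gul and Stacchetti 1999]), and the lattice argument follows [Topkis 1978]. Let $\mu,\bar\mu$ attain the minimum in (1) for $u,\bar u$. Use $\mu\vee\bar\mu$ for $u\wedge\bar u$, and $\mu\wedge\bar\mu$ for $u\vee\bar u$. The numbers

$$
(u_i\wedge\bar u_i)+(\mu\vee\bar\mu)\quad\text{and}\quad(u_i\vee\bar u_i)+(\mu\wedge\bar\mu)
$$

lie between $u_i+\mu$ and $\bar u_i+\bar\mu$ and have the same sum as these. Convexity of $t\mapsto(w_{ij}-t)^+$ gives

$$
\pi_j(u\wedge\bar u)+\pi_j(u\vee\bar u)\le\pi_j(u)+\pi_j(\bar u).
$$

(ii) Let $\bar u$ attain $\Phi(O\cup\{k\})$. Since $u$ minimizes the submodular function $D(\cdot,1_O)$, we have $D(u\wedge\bar u,1_O)\le D(\bar u,1_O)$. The maximum in (1) shows that

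$$
\pi_k(u)-\pi_k(\bar u)\le\sum_id_i(\bar u_i-u_i)^+=d\cdot\bar u-d\cdot(u\wedge\bar u).
$$

Therefore

$$
\Phi(O)\le d\cdot(u\wedge\bar u)+D(u\wedge\bar u,1_O)\le d\cdot\bar u+D(\bar u,1_O)+\pi_k(\bar u)-\pi_k(u).
$$

The right-hand side equals $\Phi(O\cup\{k\})-\pi_k(u)$. □

The following algorithm is a greedy chain in the spirit of [Wolsey 1982], driven by cut coefficients in place of true gains. It solves at most $n+1$ transportation problems, all at integer points. The function $\Phi$ occurs only in its analysis.

**Algorithm 3.1: Generating a chain of cuts**

*Notation:* A rule $R$ and weights $p\in\mathbb R^n_{\ge0}$ are given.

*Step 1:* Set $O_0:=\{j:p_j=0\}$ and $r:=0$.

*Step 2:* Take any $u^r\in R(O_r)$ and store its cut. If $O_r=J$, set $\beta_r:=0$ and stop.

*Step 3:* Let $k\notin O_r$ attain $\beta_r:=\max_{j\notin O_r}\pi_j(u^r)/p_j$. Set $O_{r+1}:=O_r\cup\{k\}$ and $r:=r+1$, and go to step 2.

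**Theorem 3.1:** *Suppose that $V(y)\le\alpha+p\cdot y$ for all $y\in[0,1]^n$. For every rule, the cuts of algorithm 3.1 have the following properties.*

*a) For every $y$, $\ \min_rD(u^r,y)\le\big(\sqrt\alpha+\sqrt{p\cdot y}\,\big)^2$.*

*b) There is one index $r$ such that $D(u^r,y)\le(1+\sqrt2)(\alpha+p\cdot y)$ for all $y$.*

*Proof:* Note that $\alpha\ge V(0)=0$. Let $G_r=p(O_r)$, so that $G_0=0$. Since $\pi_j\ge0$ and $y\le1$,

$$
D(u^r,y)\le V(1_{O_r})+\sum_{j\notin O_r}\pi_j(u^r)y_j\le\alpha+G_r+\beta_r\,p\cdot y. \tag{2}
$$

Lemma 3.1 gives $\beta_q(G_{q+1}-G_q)\le\Phi(O_{q+1})-\Phi(O_q)$. Moreover $\Phi(O_0)\ge0$, and $\Phi(O_r)\le2\alpha+G_r$ by the hypothesis. Summing, we obtain for every $r$

$$
\sum_{q<r}(\beta_q-1)(G_{q+1}-G_q)\le2\alpha. \tag{3}
$$

a) Put $F=p\cdot y$ and $\Delta=\min_r\{G_r+(\beta_r-1)F\}$. By (2) it suffices to show $\Delta\le2\sqrt{\alpha F}$. We may assume $\Delta>0$, which forces $F>0$ because $G_0=0$.

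The last index has $\beta_r=0$ and hence $G_r\ge\Delta$. Let $r$ be the first index with $G_r\ge\Delta$. We have $\beta_q-1\ge(\Delta-G_q)/F$ for all $q$, so (3) yields

$$
2\alpha\ge\frac1F\sum_{q<r}(\Delta-G_q)(G_{q+1}-G_q)\ge\frac1F\int_0^\Delta(\Delta-t)\,dt=\frac{\Delta^2}{2F}.
$$

b) Let $r$ be the first index with $\beta_r\le1+\sqrt2$. By (3), $\sqrt2\,G_r\le2\alpha$. Insert both bounds in (2). □

Part b) applies to any Benders' cut $D(u^*,\cdot)$, wherever it was generated, by taking $\alpha=d\cdot u^*$ and $p=\pi(u^*)$. Part a) has the following consequences. For the last two, nothing about the LP solution needs to be known.

**Corollary 3.1:** *The following hold for every rule $R$.*

*a) $V(y)\le V_R(y)\le2V(y)$ for all $y$.*

*b) Run algorithm 3.1 with $p=f$, and let $\underline z$ be the LP-value of the master problem with only these cuts. Then*

$$
z_R\ \ge\ \underline z\ \ge\ \big(\sqrt{z_0}-\sqrt{z_0-z_{LP}}\,\big)^2 .
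$$

*In particular, $\kappa_R(K)\le4K$.*

*c) The same cuts satisfy, simultaneously for all budgets $b\ge0$,*

$$
\max_{f\cdot y\le b}\ \min_rD(u^r,y)\le2\max_{f\cdot y\le b}V(y).
$$

*Proof:* a) Let $u^*$ attain $V(y)$. Apply theorem 3.1 a) with $\alpha=d\cdot u^*$ and $p=\pi(u^*)$, and use $(\sqrt\alpha+\sqrt F)^2\le2(\alpha+F)$.

b) The hypothesis of the theorem holds with $\alpha=z_0-z_{LP}$. Let $y$ attain $\underline z$ and put $F=f\cdot y$. The last cut has $D(u^r,y)\le V(1_J)\le z_0$, so $F\le\underline z$. Hence

$$
z_0-\underline z=\min_rD(u^r,y)-F\le\alpha+2\sqrt{\alpha\underline z}.
$$

This says $\sqrt{z_0}\le\sqrt\alpha+\sqrt{\underline z}$. Finally, $\sqrt{z_0}-\sqrt\alpha=z_{LP}/(\sqrt{z_0}+\sqrt\alpha)\ge z_{LP}/(2\sqrt{z_0})$.

c) Let $V^*=\max\{V(y):f\cdot y\le b\}$. LP duality gives $\vartheta\ge0$ with $V(y)\le V^*+\vartheta(f\cdot y-b)$ for all $y$. If $\vartheta=0$, the last cut is at most $V(1_J)\le V^*$. Otherwise the run with $p=f$ is also a run with $p=\vartheta f$, and theorem 3.1 a) applies with $\alpha=V^*-\vartheta b$. □

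## 4 Limits Imposed by the Capacities

The next two results hold even if all optimal dual solutions are used. No rule can therefore avoid them.

**Theorem 4.1:**

*a) For every $\varepsilon>0$ there are an instance and a Benders' cut $D(u^*,\cdot)$ with the following property. For each $O$ and each $u\in U(O)$, some $y\in\{0,1\}^n$ satisfies $D(u,y)>(1+\sqrt2-\varepsilon)D(u^*,y)$.*

*b) On capacitated instances, every rule has $\gamma_R\ge(5+4\sqrt2)/7=1.522\ldots$*

*Proof:* (i) *The instance.* Let $\varphi=1/\sqrt2$ and $N\ge3$. There are $N$ main facilities of capacity 1. Each main facility $j$ has its own $N^3$ auxiliary facilities of capacity $N^{-6}$. The customers are as follows.

- Customer $h$ has demand 1, and unit savings 1 at every main facility.
- For each $j$, customer $\ell_j$ has demand $1/N$, and unit savings $\varphi N$ at $j$ and at the auxiliaries of $j$.
- For each $j$, customer $g_j$ has demand $N^{-6}/2$, and unit savings $2N^4$ at the auxiliaries of $j$.

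All other savings are zero. For $0\le Y\le N$, let $y^Y$ equal 1 on the auxiliaries and $Y/N$ on the main facilities. With $u^*_h=1$, $u^*_{\ell_j}=0$ and $u^*_{g_j}=2N^4$, we get

$$
V(y^Y)\le D(u^*,y^Y)\le1+\varphi Y+2/N. \tag{4}
$$

(ii) *The cuts from integer points.* Let $u\in U(O)$. We consider optimal flows that avoid arcs with zero savings. Complementary slackness gives two facts:

- If such a flow leaves $i$ partly unserved, then $u_i=0$.
- If it has $x_{ij}<d_i$ at an open facility $j$ with spare capacity, then $u_i\ge w_{ij}$.

The auxiliaries of $j$ together cannot serve $\ell_j$ fully. Hence $u_{\ell_j}=0$ whenever $j$ is closed.

*Case 1: Some $j$ has no open auxiliary.* Then $u_{g_j}=0$, and each auxiliary of $j$ has a coefficient of at least $N^{-2}$. Thus $D(u,y^Y)\ge N$.

*Case 2: At most one main facility is open.* An open main facility $j$ gives part of its capacity to $\ell_j$, because $\varphi N>1$. So $h$ is partly unserved and $u_h=0$. Every closed main facility has a coefficient of at least $\varphi+1-1/N$. Therefore

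$$
D(u,y^Y)\ge(1+\varphi)(1-1/N)^2\,Y.
$$

*Case 3: Every $j$ has an open auxiliary, and $\nu\ge2$ main facilities are open.* Split $h$ equally among these $\nu$ facilities. For each open $j$, serve $\ell_j$ from $j$ and serve $g_j$ from one auxiliary. These customers obtain their maximal savings, and the remaining customers use other facilities. So this extends to an optimal flow.

The facilities just used have spare capacity. Hence $u_h\ge1$, and $u_{\ell_j}\ge\varphi N$ for each open $j$. Every closed main facility has a coefficient of at least $\varphi$. Therefore

$$
D(u,y^Y)\ge1+\nu\varphi+(N-\nu)\varphi Y/N\ge1+\varphi Y+2\varphi(1-Y/N).
$$

(iii) *Conclusion.* Let $N\to\infty$ and compare with (4). For a), take $Y=0$ in cases 1 and 3, and $Y=N$ in case 2. The lower bounds on the ratio tend to $\infty$ in case 1, to $(1+\varphi)/\varphi$ in case 2, and to $1+2\varphi$ in case 3. Both finite limits equal $1+\sqrt2$.

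For b), take $Y=1+2\varphi$. All cases give $D(u,y^Y)\ge(1+\varphi)Y-o(1)$, and $(1+\varphi)Y/(1+\varphi Y)=(5+4\sqrt2)/7$. □

The bound on the cost ratio has the right order as well.

**Proposition 4.1:** *On capacitated instances, every rule has $\kappa_R(K)\ge(K-1)/4$ for $K\ge5$. Four facilities and three customers suffice.*

*Proof:* Let $M=(K-1)/2$ and $\eta=2/M^2$. Customers $h_1,h_2,\ell$ have demand 1 and outside costs $M,M,1$. For $j=1,2$:

- Facility $j$ has fixed cost 1 and capacity 4, and serves $h_j$ and $\ell$ at cost 0.
- Facility $j+2$ has fixed cost 0 and capacity $1-\eta$, and serves $h_j$ at cost 0.

All other $c_{ij}$ equal $c_{i0}$. Then $z_0=K$. The fixed costs and customer $\ell$ together cost at least 1. The point $(\frac12,\frac12,1,1)$ attains this, so $z_{LP}=1$.

At $y=(1/M,1/M,1,1)$, every $u\in U(O)$ satisfies

$$
D(u,y)-z_0=\Big(\frac1M-\eta\Big)\sum_{j=1}^2(M-u_{h_j})-\Big(1-\frac2M\Big)(1-u_\ell). \tag{5}
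$$

If facilities 1 and 2 are both open, then $u_\ell=1$. If $j\in\{1,2\}$ is closed, then $h_j$ is partly unserved and $u_{h_j}=0$. In either case (5) is nonnegative. Hence $z_R\le f\cdot y=2/M$. □

As $K\to\infty$ we have $z_R\to0$ while $z_{LP}=1$. So no positive guarantee for $z_R/z_{LP}$ holds independently of the outside costs.

## 5 Comparing the Cuts in the Uncapacitated Case

In this section $s_j>\sum_id_i$ for all $j$, so that $\pi_j(u)=\sum_id_i(w_{ij}-u_i)^+$. A vector $u$ lies in $U(O)$ exactly when each $u_i$ lies between the second largest and the largest of the values $w_{ij}$, $j\in O$. Missing values count as 0.

Van Roy's rule $VR$ takes the largest value. Wentges' rule $W$, his algorithm 3.2, takes the second largest.

For $0\le\zeta<c_{i0}$ let $B(i,\zeta)=\{j:w_{ij}>\zeta\}$. For $B\subseteq J$, possibly empty, let $\omega_B=\sum_id_i\,|\{\zeta:B(i,\zeta)=B\}|$, where $|\cdot|$ denotes length. Then $\sum_B\omega_B=z_0$ and

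$$
D(u,y)=\sum_id_i\Big(u_i+\int_{u_i}^{c_{i0}}y(B(i,\zeta))\,d\zeta\Big),\qquad V(y)=\sum_B\omega_B\min\{1,y(B)\}. \tag{6}
$$

The second formula follows from the first with $u_i=u_i^y:=\min\{\zeta\ge0:y(B(i,\zeta))\le1\}$.

Call $B=B(i,\zeta)$ *saturated* if $\zeta<u_i$. It then contributes 1 to $D(u,y)$ per unit of weight, and otherwise it contributes $y(B)$. With $X=|B\cap O|$, the set $B$ is saturated:

- under $VR$, if and only if $X\ge1$;
- under $W$, if and only if $X\ge2$;
- for the point of $U(O)$ nearest to $u^y$, if and only if $X\ge2$, or $X=1$ and $y(B)>1$.

We use the third choice for the rule $ALL$.

Let $Q_1(z)=1-e^{-z}$ and $Q_2(z)=1-(1+z)e^{-z}$ be the first two Poisson tails. Put

$$
L(t)=\max_{0<x\le1}\frac{1-x}{x}\,Q_2(tx),\qquad H(t)=\max_{x\ge1}\,(x-1)e^{-tx}=\frac{e^{-1-t}}{t}.
$$

The function $L$ increases continuously from 0, and $H$ decreases from $\infty$ to 0. So the equations

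$$
t_{VR}=H(t_{VR}),\qquad L(t_W)=\frac1{e\,t_W},\qquad L(t_{ALL})=H(t_{ALL})
$$

have unique positive solutions. Numerically these are $0.478$, $1.678$ and $1.106$.

We need two facts about $L$. Write

$$
\frac{1-x}{x}\,Q_2(tx)=t^2x(1-x)\,I(tx),\qquad I(z)=\int_0^1se^{-sz}\,ds.
$$

First, $I$ decreases, so the maximum defining $L$ is attained at some $x\le\frac12$. Second, convexity of the exponential gives $I(z)\le\frac16+\frac13e^{-z}$, and hence $L(\frac32)\le\frac3{32}+\frac16e^{-1/2}<\frac2{3e}$. Also $L(2)\ge Q_2(1)>\frac1{2e}$. Thus $\frac32<t_W<2$.

**Theorem 5.1:** *On uncapacitated instances,*

$$
\gamma_{VR}=1+t_{VR}\approx1.478,\qquad\gamma_W=1+\frac1{e\,t_W}\approx1.219,\qquad\gamma_{ALL}=1+H(t_{ALL})\approx1.110 .
$$

*Proof:* Let $\delta_R$ be the claimed value of $\gamma_R-1$. For the upper bounds we choose $O$ at random. Fix $B$ and let $x=y(B)$. By (6) it suffices to show that

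$$
\begin{aligned}
(1-x)\Pr[B\text{ saturated}]&\le\delta_R\,x&&\text{if }x\le1,\\
(x-1)\Pr[B\text{ not saturated}]&\le\delta_R&&\text{if }x>1.
\end{aligned}\tag{7}
$$

(i) *Upper bounds for $VR$ and $ALL$.* Let $t=t_R$. As in [Calinescu et al. 2007], open each $j$ independently with probability $1-e^{-ty_j}$. Then $\Pr[X=0]=e^{-tx}$, and $X$ is stochastically dominated by a Poisson variable with mean $tx$.

For $x>1$, the left side of (7) is at most $H(t)$. For $x\le1$, it is at most $Q_1(tx)\le tx$ under $VR$, and at most $(1-x)Q_2(tx)\le L(t)x$ under $ALL$.

(ii) *Upper bound for $W$.* Let $t=t_W$, and open each $j$ independently with probability $\min\{1,ty_j\}$. We use theorem 4 of [Hoeffding 1956] in its Poisson limit: a sum $X$ of independent 0–1 variables with mean $\sigma$ satisfies

$$
\Pr[X\ge2]\le Q_2(\sigma)\ \text{ if }\sigma\le1,\qquad\Pr[X\le1]\le(1+\sigma)e^{-\sigma}\ \text{ if }\sigma\ge2.
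$$

For $x\le1/t$, the first inequality gives (7) directly.

For $1/t<x\le1$, keep each open facility independently with probability $1/(tx)$. The thinned count has mean at most 1. Given $X\ge2$, it is at least 2 with probability at least $(tx)^{-2}$. Thus $\Pr[X\ge2]\le(tx)^2Q_2(1)$. Since $1/t>\frac12$,

$$
\frac{1-x}{x}\Pr[X\ge2]\le t^2x(1-x)\,Q_2(1)\le(t-1)\,Q_2(1)\le L(t).
$$

Now let $x>1$. If some $j\in B$ is opened with certainty, then $\Pr[X\le1]\le e^{-t(x-y_j)}\le e^{-t(x-1)}$. This suffices, because $(x-1)e^{-t(x-1)}\le1/(et)$.

Otherwise $\sigma=tx$, and we must show $(\sigma-t)\Pr[X\le1]\le1/e$. For $\sigma\ge2$, apply $z\le ke^{z/k-1}$ with $k=\frac43$ and $k=4$ to get

$$
(\sigma-\tfrac32)(1+\sigma)e^{-\sigma}\le\tfrac{16}3e^{-23/8}<1/e.
$$

For $\sigma<2$, use $\Pr[X\le1]\le\mathrm E\,2^{1-X}\le2e^{-\sigma/2}$. The function $2(\sigma-\frac32)e^{-\sigma/2}$ increases on $\sigma\le2$ and equals $1/e$ at $\sigma=2$.

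(iii) *A building block for the lower bounds.* Take $N^3$ facilities with $y_j=1/N$. A *family of intensity $x$ and weight $\omega$* has one customer for every set $B$ of these facilities. This customer has outside cost 1, cost 0 at the facilities in $B$, and cost 1 elsewhere. Its demand is $\omega$ times the probability of obtaining $B$ when each facility is selected independently with probability $x/N^2$.

Under this distribution, $\mathrm E\,y(B)=x$ and $\mathrm E|y(B)-x|\le\sqrt{x/N}$. Suppose $tN^2$ of the facilities are open, for any $t\ge0$. Then $X$ is binomial, and its total variation distance from the Poisson law with mean $tx$ is at most $x/N^2$ [Barbour and Hall 1984].

The family contributes at most $\omega\min\{1,x\}$ to $V(y)$. For $u\in U(O)$, its contribution to $D(u,y)$ is

$$
\omega\,[\,x+(1-x)\bar u\,]+o(1),\qquad\text{where}\quad Q_2(tx)-o(1)\le\bar u:=\mathrm E\,u_B\le Q_1(tx)+o(1). \tag{8}
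$$

Rule $VR$ attains the upper estimate of $\bar u$. The errors vanish as $N\to\infty$, uniformly in $O$ and $u$.

(iv) *Lower bounds.* Write $t^*=t_R$. We use two families on the same facilities, with a parameter $\theta\in(0,1)$.

The first family has intensity $x\le\frac12$ and weight $\theta/x$. For $W$ and $ALL$, let $x$ attain $L(t^*)$ and put $k=2$. For $VR$, let $x$ be small and put $k=1$. By (8), this family contributes at least $\theta(1+\ell(t))-o(1)$, where

$$
\ell(t)=\frac{1-x}{x}\,Q_k(tx).
$$

The second family has weight $1-\theta$. For $VR$ and $ALL$, its intensity is $x'=1+1/t^*$. For $W$, its intensity is $x'=1/t^*$, and one extra facility with $y_j=1$ is added to all its sets. Under $W$ such a set is not saturated when $X=0$, whether or not the extra facility is open. In all three cases the family contributes at least $(1-\theta)(1+h(t))-o(1)$, where

$$
h(t)=e^{-tx'}/t^*.
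$$

We have $V(y)\le1$ and $h(t^*)=\delta_R$. For $W$ and $ALL$ we also have $\ell(t^*)=\delta_R$, while for $VR$ we have $\ell(t^*)\to\delta_R$ as $x\to0$.

The quotient $-\ell'(t)/h'(t)$ is a positive multiple of $t^{k-1}e^{t(x'-x)}$. It increases because $x'>\frac12\ge x$. Choose $\theta$ so that $\theta\ell+(1-\theta)h$ is stationary at $t^*$. Then $t^*$ is its global minimizer on $[0,\infty)$. Consequently

$$
V_R(y)\ge1+\min\{\ell(t^*),h(t^*)\}-o(1).
$$

Let $N\to\infty$, and for $VR$ then let $x\to0$. □

Algorithm 3.3 of [Wentges 1996] caps the increase of $\lambda_i$ at the price of the $r$-th best closed facility. On the instances just built for $VR$, it differs from $VR$ only on sets with $|B|\le r$, and their weight tends to zero. For every fixed $r$, its savings ratio is therefore at least $\gamma_{VR}$.

For the cost ratio, the order of $VR$ and $W$ is reversed.

**Theorem 5.2:** *On uncapacitated instances,*

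*a) $(K-1)/4\le\kappa_W(K)\le4K$ for $K\ge5$;*

*b) $\kappa_{VR}(K)$ and $\kappa_{ALL}(K)$ both equal $(1+o(1))\ln K/\ln\ln K$ as $K\to\infty$.*

*Proof:* a) The upper bound is corollary 3.1 b). For the lower bound, give all facilities in proposition 4.1 capacity 4. Then (5) holds with $\eta=0$. Rule $W$ still sets $u_{h_j}=0$ when $j$ is closed, and $u_\ell=1$ when 1 and 2 are open. So the same proof applies.

b) Since $z_{ALL}\ge z_{VR}$, it suffices to bound $\kappa_{VR}$ from above and $\kappa_{ALL}$ from below.

(i) *Upper bound.* Let $y$ attain $z_{VR}$, and put $F=f\cdot y$. For $\tau\ge2$, open each $j$ independently with probability $1-e^{-ty_j}$, where $t=\tau\ln\tau$. By (6),

$$
z_{VR}-F\ge\sum_B\omega_B\,(1-y(B))\,e^{-ty(B)}.
$$

The terms with $y(B)>1$ sum to at least $-z_0H(t)\ge-z_0\tau^{-\tau}$. For $y(B)<1/\tau$ we have $e^{-ty(B)}\ge1/\tau$. Evaluating the strong relaxation at the point with components $\min\{1,\tau y_j\}$ gives

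$$
z_{LP}\le\tau F+\sum_{y(B)<1/\tau}\omega_B(1-y(B))\le\tau F+\tau\,(z_{VR}-F+z_0\tau^{-\tau}).
$$

Hence $(1-K\tau^{1-\tau})\,z_{LP}\le\tau z_{VR}$. For fixed $\varepsilon>0$ and $\tau=(1+\varepsilon)\ln K/\ln\ln K$, we have $K\tau^{1-\tau}\to0$.

(ii) *Lower bound.* Fix $\varepsilon\in(0,1)$. For large $\tau$, put

$$
T=(1+\varepsilon)\,\tau\ln\tau,\qquad M=(\tau/\varepsilon)\,e^{(1+\varepsilon)T}.
$$

Take one family of intensity $1/\tau$ and weight $\tau$, and one of intensity $1+\varepsilon$ and weight $M$. Let $f_j=1/N^2$. The vector $u$ that is 0 on the first family and 1 on the second has $d\cdot u=M$ and $\pi(u)=f$. Hence $z_{LP}\ge z_0-M=\tau$.

At the point $y_j=1/N$ we have $f\cdot y=1$. By (8), every $u\in U(O)$ with $|O|=tN^2$ satisfies

$$
z_0-D(u,y)\le\tau\,(1+t/\tau)\,e^{-t/\tau}-\varepsilon Me^{-(1+\varepsilon)t}+o(1).
$$

For $t\le T$, the second term outweighs the first. For $t\ge T$, the first term is at most $(1+(1+\varepsilon)\ln\tau)\,\tau^{-\varepsilon}$. Thus $z_{ALL}\le1+\varepsilon$ if first $\tau$ and then $N$ are large enough.

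Given a large $K$, choose $\tau$ with $1+M/\tau=K$. Then $z_0\le Kz_{LP}$ and $\ln K=(1+o(1))(1+\varepsilon)^2\tau\ln\tau$. Therefore

$$
\kappa_{ALL}(K)\ge\frac{\tau}{1+\varepsilon}=\frac{1+o(1)}{(1+\varepsilon)^3}\cdot\frac{\ln K}{\ln\ln K}.
$$

Since $\varepsilon$ was arbitrary, b) follows. □

**Table 1.** Worst-case strength of the cuts from all integer points, with an outside supplier

| Instances | Rule | Savings ratio $\gamma_R$ | Cost ratio $\kappa_R(K)$ |
|---|---|---|---|
| capacitated | every rule | between 1.522 and 2 | $\Theta(K)$ |
| uncapacitated | Van Roy | $\approx1.478$ | $\sim\ln K/\ln\ln K$ |
| uncapacitated | Wentges | $\approx1.219$ | $\Theta(K)$ |
| uncapacitated | all optimal duals | $\approx1.110$ | $\sim\ln K/\ln\ln K$ |

In conclusion, cuts from integer points always bound the savings of the strong relaxation within a constant factor, but no choice of optimal dual solutions recovers that relaxation in general. Without capacities, second-price cuts more than halve the worst-case overestimate of the savings left by Van Roy's cuts, yet they can be far weaker when the outside costs are large. All these statements concern the LP-relaxation of the master problem, not the number of iterations of the integer procedure. The exact savings ratios for capacitated instances remain open.
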